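\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[comma,authoryear]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=3.3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\crs}{\mathsf{crs}}
\newcommand{\xk}{\mathsf{xk}}
\newcommand{\Hide}{\mathsf{Hide}}
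\newcommand{\Bind}{\mathsf{Bind}}
\newcommand{\Prove}{\mathsf{Prove}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\Trace}{\mathsf{Trace}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\negl}{\mathrm{negl}}

\title{A Conditional Separation of Private Learning\\ from Verifiably Private Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An auditor who cannot confirm that an algorithm is differentially private can ask its owner for the source code, for a proof, or for another algorithm that uses more data and is easier to check. We show that all of these together may not be enough. Assume indistinguishability obfuscation, standard pairing-based primitives, and $\coNP\not\subseteq\MA$. Then there is a non-uniform concept class that \emph{can be learned efficiently with pure differential privacy, but cannot be learned efficiently by any algorithm whose privacy can be efficiently verified}. The lower bound holds at infinitely many input lengths against every sound polynomial-time verifier. It applies to improper learners with any polynomial number $n$ of examples, and to guarantees as weak as $(\ln n,\frac{1}{20n})$-differential privacy. Under the same assumptions we prove an analogous separation for answering counting queries with approximate differential privacy. The assumption $\coNP\not\subseteq\MA$ is necessary for the learning separation. The cryptographic assumptions alone rule out efficient compilers that make every algorithm private and keep private learners useful.
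\end{abstract}

\section{Introduction}

Organisations that deploy differential privacy (DP) ask the public to accept a mathematical claim about a piece of software. \citet{GM18} studied whether an outsider can check such a claim by querying the software. They found the query complexity prohibitive for the parameters that matter, even given an untrusted description of the algorithm, and concluded that either the verifier or the owner has to give something up. This leaves open how much the owner would have to give up. Suppose the owner is willing to publish source code, supply a proof, collect more data, and even discard the algorithm and write another. Can every problem with an efficient private solution then be solved by an efficient algorithm that is \emph{verifiably} private?

Known hardness results do not settle this. Deciding whether a \emph{given} program is private is intractable \citep{GNP20}, but a program that is hard to analyse may have a simple replacement. For low-dimensional estimation from i.i.d.\ data there is even a generic replacement: sample-and-aggregate \citep{NRS07} is private whatever estimator it is given, and its only cost is more data. We show that, under standard assumptions, some PAC learners have no verifiable replacement at all.

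We ask as little of the verifier as we can. Call a randomised circuit $\A$ of size $|\A|$ on $n$-row databases \emph{weakly private} if it is $(\ln|\A|,\frac{1}{20n})$-differentially private.

\begin{mydef}[Verification with source code and side information]\label{def:verifier}
A \emph{verifier} is a randomised polynomial-time algorithm $V$ that reads a circuit $\A$ and a string $S$.
\begin{enumerate}
\item (Certification) $S$ \emph{certifies} $\A$ if $V(\A,S)$ ACCEPTS with probability at least $2/3$.
\item (Soundness) $V$ is \emph{sound} if, for every constant $c$, every sufficiently large $\A$ that is not weakly private, and every $S$ with $|S|\le|\A|^c$, $V(\A,S)$ REJECTS with probability at least $2/3$.
\end{enumerate}
\end{mydef}

There is no completeness condition, so the verifier may insist on any programming language or style of proof. We also ask little of the learner. It is \emph{useful} if its expected error is at most $1/3$ for every target concept and every distribution on examples.

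\begin{thm}[Main theorem]\label{thm:main}
Suppose that the cryptographic primitives in Assumption~\ref{ass:crypto} exist and that $\coNP\not\subseteq\MA$. Then there are concept classes $\CC_\lambda$ on $\mathrm{poly}(\lambda)$-bit examples, each specified by a $\lambda$-bit string, with the following properties.
\begin{enumerate}
\item For all $\alpha,\beta,\epsilon\in(0,1)$, the class $\CC_\lambda$ has an $\epsilon$-differentially private PAC learner with error $\alpha$, failure probability $\beta$ and size $\mathrm{poly}(\lambda,1/\alpha,1/\epsilon,\log(1/\beta))$.
\item For every sound verifier and every constant $c$, there are infinitely many $\lambda$ for which no useful learner for $\CC_\lambda$ of size at most $\lambda^c$ is certified by a string of length at most $\lambda^c$.
\end{enumerate}
\end{thm}

The primitives follow from indistinguishability obfuscation and the decision linear assumption. The complexity assumption holds unless the polynomial hierarchy collapses. Table~\ref{results} collects the bounds.

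\begin{table}[t]
\caption{The cost of our tasks at constant accuracy and constant $\epsilon$, under Assumption~\ref{ass:crypto} and $\coNP\not\subseteq\MA$. Lower bounds count the circuit together with its side information, and hold for infinitely many $\lambda$.}
\label{results}
\begin{center}
\begin{small}
\begin{tabular}{lcc}
\toprule
& Without verification & Verified, with $\delta\le\frac{1}{20n}$\\
\midrule
Learning, pure DP & polynomial size [Theorem~\ref{thm:upper}] & superpolynomial [Theorem~\ref{thm:main}]\\
\midrule
Learning, approximate DP & polynomial size, & superpolynomial [Theorem~\ref{thm:main}]\\
& $O(\log^2\frac1\delta)$ rows [Theorem~\ref{thm:upper}] & \\
\midrule
Counting queries, & polynomial size, & superpolynomial [Theorem~\ref{thm:queries}]\\
approximate DP & $O(\log\frac1\delta)$ rows [Theorem~\ref{thm:queries}] & \\
\bottomrule
\end{tabular}
\end{small}
\end{center}
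\end{table}

The proof attaches a concept class to every Boolean formula $\varphi$. Each example carries its own label inside a lock. The lock is opened by a \emph{token}, which is a proof that its maker has seen two different examples, so a learner only needs to publish one token. If $\varphi$ is unsatisfiable, a token says nothing about the examples used to make it, and the learner is private. If $\varphi$ is satisfiable, anyone who knows a satisfying assignment can produce data that look the same, but on which the hypothesis of every efficient accurate learner can be traced to a training example. Accuracy can be checked by experiment. Hence \emph{a proof that an accurate learner is private is a proof that $\varphi$ is unsatisfiable}, however the learner works.

The classes are artificial, and we make no claim that learners used in practice are unverifiable. What the theorem rules out, under its assumptions, is a general solution: no sound and efficiently checkable language or audit procedure can accommodate every efficiently solvable private learning problem.

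After setting up the problem in Section~\ref{sec:background} and the concept classes in Section~\ref{sec:class}, we prove the following.
\begin{itemize}
\item Under Assumption~\ref{ass:crypto}, the class of an unsatisfiable formula has an efficient private learner (Section~\ref{sec:unsat}), and the class of a satisfiable formula has none (Section~\ref{sec:sat}).
\item Theorem~\ref{thm:main} follows, and it fails if $\coNP\subseteq\MA$. Assumption~\ref{ass:crypto} alone rules out efficient privacy-enforcing compilers (Section~\ref{sec:unverifiable}).
\item Under both assumptions, there is a similar separation for counting queries, and efficient private PAC learning does not imply efficient replicable PAC learning (Section~\ref{sec:other}).
\end{itemize}

\section{Background and Problem Formulation}\label{sec:background}

A database is a list of $n$ rows, each a bit string of a fixed length. Two databases are \emph{neighbouring} if they differ in one row. An algorithm $\A$ is a Boolean circuit that reads a database and uniformly random bits. Its size $|\A|$ includes its input gates. We write $[m]=\{1,\dots,m\}$.

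\subsection{Privacy and Learning Definitions}

\begin{mydef}[Differential privacy]
An algorithm $\A$ is \emph{$(\epsilon,\delta)$-approximate differentially private (aDP)} if
$\PP(\A(D)\in E)\le e^{\epsilon}\PP(\A(D')\in E)+\delta$
for all neighbouring $D,D'$ and all events $E$. It is \emph{$\epsilon$-pure differentially private (pDP)} if this holds with $\delta=0$.
\end{mydef}

Both notions are preserved by randomised post-processing, efficient or not.

A \emph{learner} is an algorithm whose rows are labelled examples. Its output is read as a Boolean circuit $h$, with malformed strings denoting the constant $0$. Given a target $f$ and a distribution $\mathcal{D}$, the learner receives $n$ independent rows $(x,f(x))$ with $x\sim\mathcal{D}$, and its \emph{error} is $\PP_{x\sim\mathcal{D}}(h(x)\ne f(x))$. It is an \emph{$(\alpha,\beta)$-learner} for a class $\CC$ if, for every $f\in\CC$ and every $\mathcal{D}$, the error is at most $\alpha$ with probability at least $1-\beta$. Every $(1/6,1/6)$-learner is useful. As in \citet{KLNRS11}, privacy is required on all databases, whether or not they are consistent with a concept. By rounding down, we take $\beta,\epsilon,\delta$ to be powers of $1/2$ when constructing algorithms.

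We use one private algorithm from the literature, in the finite-precision form of \citet{BV18}.

\begin{lem}[Stable histogram; \citealp{KKMN09,BNS16,BV18}]\label{lem:hist}
For $\beta,\epsilon,\delta\in(0,1)$ there is an $(\epsilon,\delta)$-aDP algorithm that reads $k$ strings and outputs a list of strings with estimated counts. It runs in time polynomial in its input length, $1/\epsilon$ and $\log\frac{1}{\beta\delta}$, and it only lists strings that occur in its input. With probability at least $1-\beta$, every count is estimated to within $\Delta=O(\frac1\epsilon\log\frac{2k}{\beta\delta})$, where unlisted strings have estimate $0$.
\end{lem}

\subsection{Problem Formulation}

Definition~\ref{def:verifier} covers several ways of checking privacy. A tester that only queries $\A$ is a special case. For a type system or proof assistant, $S$ consists of a program and a derivation, and $V$ checks the derivation and checks that the program compiles to $\A$. For an interactive proof or argument with an efficient owner, $S$ is a circuit for the owner's strategy, and $V$ simulates any setup and the whole interaction. Since soundness is only required for $S$ of polynomial length, protocols with merely computational soundness are included. A tester for random privacy under one fixed data distribution, as in \citet{GM18}, checks a different guarantee and need not be sound in our sense.

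A language is in $\MA$ if some randomised polynomial-time algorithm, given an input and a polynomial-length message, accepts each member with probability at least $2/3$ for some message, and rejects each non-member with probability at least $2/3$ for every message.

Two features of Theorem~\ref{thm:main} cannot be removed. The first is non-uniformity. If the private learners could be generated from $1^\lambda$ in polynomial time, the verifier that accepts exactly those circuits would be sound. The second is the order of $\delta$ in weak privacy. Our classes have a useful learner with a constant number $n_0$ of rows. Running it on a random one of $n/n_0$ blocks is $(0,n_0/n)$-aDP by inspection.

\subsection{Cryptographic Tools}

All cryptographic algorithms receive the security parameter $1^\lambda$ and run in polynomial time. We write $X\approx Y$ if no polynomial-size circuit distinguishes $X$ from $Y$ with non-negligible advantage, and $\negl$ for a quantity that is $\lambda^{-\omega(1)}$.

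\begin{assume}\label{ass:crypto}
The following exist.
\begin{enumerate}
\item \emph{(Commitment)} A function $\Com(b;\sigma)$ of a bit and a string, with $\Com(0;\sigma)\ne\Com(1;\sigma')$ for all $\sigma,\sigma'$, and $\Com(0;\sigma)\approx\Com(1;\sigma)$ for uniform $\sigma$.
\item \emph{(Puncturable pseudorandom function)} Keyed functions $F_K$ on $\lambda$-bit inputs, of any polynomial output length. For each input $u$ one can derive a key $K\{u\}$ that evaluates $F_K$ everywhere except at $u$, and $(K\{u\},F_K(u))\approx(K\{u\},\text{uniform})$.
\item \emph{(Obfuscation)} A randomised map $\iO$ on circuits that always preserves the function computed, with $\iO(C)\approx\iO(C')$ whenever $C$ and $C'$ have the same polynomial size and compute the same function.
\item \emph{(NIWI)} For every NP relation, a non-interactive proof system with no setup and deterministic verification. Honest proofs are always accepted, false statements have no accepted proofs, and proofs of one statement made from two different witnesses are indistinguishable.
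\item \emph{(Dual-mode proofs)} For every NP relation, a non-interactive proof system with prover $\Prove$, deterministic verification, and two generators of a reference string, $\crs\gets\Hide$ and $(\crs,\xk)\gets\Bind$. The two distributions of $\crs$ are indistinguishable, and honest proofs are always accepted under either. For \emph{every} output of $\Hide$, the distribution of an honest proof of a statement does not depend on the witness. For \emph{every} output of $\Bind$, the key $\xk$ efficiently extracts a witness from every accepted proof.
\end{enumerate}
\end{assume}

\citet{GOS12} construct items 4 and 5 from the decision linear assumption in verifiable bilinear groups. That assumption also gives perfectly correct public-key encryption, and so item 1. Item 2 follows from one-way functions \citep{BW13}. For item 3 see \citet{JLS21}.

\subsection{Related Work}

The query complexity of checking privacy was studied by \citet{GM18} and sharpened by \citet{LO19}. Given source code, deciding privacy is $\coNP^{\#\mathsf{P}}$-hard for circuits, and approximating the privacy parameters is $\coNP$-hard \citep{GNP20}. These results concern a fixed algorithm. In the reduction for approximation, the private instances compute ordinary randomised response, so an owner who may rewrite the program is not affected. Programming frameworks such as those of \citet{McS09} and \citet{RP10} rely on exactly this freedom.

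Privacy wrappers enforce privacy for an untrusted function. \citet{LRSS25} and \citet{SS25} prove nearly tight query lower bounds for wrappers around real-valued black boxes. In the statistical setting of the latter paper, a moderate factor more data makes the wrapper efficient. Our lower bound allows access to the code and any polynomial amount of data. We know of no earlier separation between private and verifiably private algorithms for a learning problem.

Our techniques come from the cryptographic study of privacy. The link with traitor tracing is due to \citet{DNRRV09}. We use the linear tracing strategy of \citet{BSW06}, implemented with obfuscation in the manner of \citet{BZ14} and the punctured programs of \citet{SW14}. \citet{BZ16} gave a class that is efficiently learnable but not efficiently privately learnable, which is the kind of hardness our classes have when $\varphi$ is satisfiable. Releasing a witness indistinguishable proof about one's data is the idea that \citet{BCV16} used to separate efficient computational and statistical privacy. \citet{BGH23} used rerandomisable encryption to separate efficient privacy from efficient replicability for a statistical task.

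Adding a second clause to a witness indistinguishable proof is the method of \citet{FLS99}. Taking that clause to be false but hard to refute is an idea we take from the work of \citet{Ila25} on zero knowledge. We use it to make the existence of an efficient private learner depend on the clause, while accuracy remains testable without knowing whether the clause is true.

\section{A Concept Class for Every Formula}\label{sec:class}

From here on Assumption~\ref{ass:crypto} is in force. Fix a Boolean formula $\varphi$ of length $\lambda$, and identify $\{0,1\}^\lambda$ with $[2^\lambda]$.

A \emph{table} is a circuit $T$ that maps each \emph{identity} $u\in[2^\lambda]$ either to $\bot$ or to a pair $(T_1(u),T_2(u))$. A \emph{credential} for $T$ is a pair $(u,\sigma)$ with $T(u)\neq\bot$ and $T_1(u)=\Com(1;\sigma)$. A \emph{token} for $(\crs,T)$ is a dual-mode proof, accepted under $\crs$, of the statement that $T$ has two credentials with different identities. For a bit $b$, let $\Open_b$ be the circuit that outputs $b$ if its input is a token for $(\crs,T)$, and $\bot$ otherwise.

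\begin{mydef}[Valid examples]
A \emph{header} $H=(\crs,T,\pi_0)$ is \emph{valid} if $\pi_0$ is an accepted NIWI proof of the statement
\begin{equation}\label{eq:header}
\big(\exists r:\ \crs=\Hide(r)\big)\quad\text{or}\quad\varphi\text{ is satisfiable}.
\end{equation}
An example $x=(H,u,\sigma,L,\pi_1)$ is \emph{valid} if $H$ is valid, $(u,\sigma)$ is a credential for $T$, and $\pi_1$ is an accepted NIWI proof of the statement
\begin{equation}\label{eq:lock}
\big(\exists b,\rho,r:\ T_2(u)=\Com(b;\rho)\text{ and }L=\iO(\Open_b;r)\big)\quad\text{or}\quad\varphi\text{ is satisfiable}.
\end{equation}
We call $u$ the identity of $x$ and $L$ its \emph{lock}.
\end{mydef}

Every circuit that we obfuscate to make a table is padded to one fixed polynomial size. This fixes the lengths of tables and tokens. Every circuit that we obfuscate to make a lock is then padded to a second fixed polynomial size. Examples therefore have a fixed length, which is polynomial in $\lambda$ and at least $\lambda$.

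For a header $H$, a token $\pi$ for its pair $(\crs,T)$, and an identity $u$, define
\begin{align*}
f_{H,\pi}(x)&=\mathbf{1}\{x\text{ is valid, has header }H,\text{ and its lock satisfies }L(\pi)=1\},\\
g_{H,u}(x)&=\mathbf{1}\{x\text{ is valid and has header }H\text{ and identity }u\}.
\end{align*}
Both are computable in polynomial time. The concept class of $\varphi$ is
\[\CC_\varphi=\{f_{H,\pi}\;|\;H\text{ is valid and }\pi\text{ is a token for }H\}.\]

An example contains one credential and a token requires two, so a test example does not contain the means to open its own lock. A learner cannot make a token from data with only one identity. The commitment $T_2(u)$ deals with that case, by forcing all examples with identity $u$ to share a label.

\section{Unsatisfiable Setting}\label{sec:unsat}

When $\varphi$ is unsatisfiable, the second clauses of \eqref{eq:header} and \eqref{eq:lock} are false, and valid examples are well behaved even if an adversary wrote them.

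\begin{lem}\label{lem:structure}
Let $\varphi$ be unsatisfiable and let $H$ be a valid header.
\begin{enumerate}
\item The distribution of the token made by $\Prove$ does not depend on which two credentials are used.
\item For a valid example with header $H$, identity $u$ and lock $L$, and a token $\pi$ for $H$, the value $L(\pi)$ is a bit that depends only on $H$ and $u$.
\end{enumerate}
\end{lem}

\begin{proof}
By soundness of the NIWI, $\crs$ is an output of $\Hide$, which gives the first claim. Likewise $L$ computes $\Open_b$ for a bit $b$ to which $T_2(u)$ is a commitment. There is only one such bit.
\end{proof}

\begin{algorithm}[t]
\caption{Private Learner for $\CC_\varphi$}
\label{alg:learner}
\begin{algorithmic}
\STATE {\bfseries Input:} $\varphi$, parameters $\alpha,\beta,\epsilon,\delta$, and a database of $n=2kq$ labelled examples, where $k=\lceil\frac{C_0}{\epsilon}\ln\frac{2}{\beta\epsilon\delta}\rceil$ for a large constant $C_0$, and $q=\lceil\frac2\alpha\ln\frac{4k}{\beta}\rceil$
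\STATE Split the database into $k$ blocks of $2q$ rows. In each, keep only the valid examples with label $1$.
\FOR{$j=1:k$}
\IF{block $j$ has two examples with the same header and different identities}
\STATE $v_j=(H,*)$, where $H$ is the header of the first such pair
\ELSIF{block $j$ is not empty}
\STATE $v_j=(H,u)$, the header and identity of its first example
\ELSE
\STATE $v_j=\bot$
\ENDIF
\ENDFOR
\STATE Run the stable histogram on the votes $v_1,\dots,v_k$ with parameters $\beta/2,\epsilon,\delta$.
\STATE Let $v$ be the first listed vote, or $\bot$ if the list is empty.
\STATE If $v=(H,*)$, run $\Prove$ on the pair of credentials from a block that voted $v$, to get a token $\pi$.
\STATE {\bfseries Output:} $f_{H,\pi}$ if $v=(H,*)$, \ $g_{H,u}$ if $v=(H,u)$, \ and the constant $0$ if $v=\bot$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass:crypto}, let $\varphi$ be unsatisfiable. Algorithm~\ref{alg:learner} is an $(\epsilon,\delta)$-aDP $(\alpha,\beta)$-learner for $\CC_\varphi$ with
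\[n=O\left(\frac{1}{\alpha\epsilon}\log^2\frac{2}{\beta\epsilon\delta}\right)\]
rows and size $\mathrm{poly}(\lambda,n)$. The class also has an $\epsilon$-pDP $(\alpha,\beta)$-learner of size $\mathrm{poly}(\lambda,1/\alpha,1/\epsilon,\log(1/\beta))$. Both circuits can be built from $\varphi$ in time polynomial in their size.
\end{thm}

The only step that touches the data after the histogram is the call to $\Prove$. This is also the only point in the privacy proof that needs $\varphi$ to be unsatisfiable.

\begin{proof}
We first prove privacy. Changing one row changes at most one vote, so $v$ is an $(\epsilon,\delta)$-aDP function of the database. If $v=(H,*)$, then some block cast this vote, so $H$ is valid and two credentials are available. By Lemma~\ref{lem:structure}, the distribution of $\pi$ given $v$ depends on $H$ alone. The output therefore has the distribution of a fixed randomised function of $v$, and is $(\epsilon,\delta)$-aDP.

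For accuracy, fix a target $f\in\CC_\varphi$ with header $H$ and a distribution on examples. Let $p$ be the probability of a positive example, and $p_u$ the probability of a positive example with identity $u$. By Lemma~\ref{lem:structure}, the vote $(H,*)$ leads to error $0$, and a vote $(H,u)$ cast by some block leads to error $p-p_u$. The constant $0$ has error $p$. If $p\le\alpha$ we are done, so suppose $p>\alpha$.

Call a vote \emph{good} if it is $(H,*)$, or is $(H,u)$ with $p-p_u\le\alpha/2$. In the second case $p_u>p/2$, so there are at most two good votes. Note that $(1-\alpha/2)^q\le\frac{\beta}{4k}$. Except with this probability, the first half of a block contains a positive example. Let $u$ be the identity of the first one. If $(H,u)$ is good, then so is the vote of the block. Otherwise, except with probability $\frac{\beta}{4k}$, the second half contains a positive example with another identity, and the vote is $(H,*)$. Thus all $k$ votes are good with probability at least $1-\beta/2$.

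In that event some vote occurs at least $k/2$ times, and $k/2>\Delta$ if $C_0$ is large enough. So, except with a further probability $\beta/2$, the list is not empty. Every listed vote is good, and the error is at most $\alpha/2$.

For pDP we use the folklore step of mixing with the uniform distribution. Pad all hypotheses to a length $\ell=\mathrm{poly}(\lambda)$, which does not depend on $\delta$, and set $\delta=\epsilon\beta2^{-\ell}$. With probability $\beta$ output a uniform $\ell$-bit string, and otherwise run Algorithm~\ref{alg:learner}. If $P_D$ is the output distribution of Algorithm~\ref{alg:learner}, then for neighbouring $D,D'$ and every string $y$,
\[(1-\beta)P_D(y)+\beta2^{-\ell}\le e^\epsilon(1-\beta)P_{D'}(y)+(1+\epsilon)\beta2^{-\ell}\le e^\epsilon\big((1-\beta)P_{D'}(y)+\beta2^{-\ell}\big).\]
This is an $\epsilon$-pDP $(\alpha,2\beta)$-learner, and we replace $\beta$ by $\beta/2$.
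\end{proof}

\section{Satisfiable Setting}\label{sec:sat}

We now show that a satisfying assignment gives an attack on every efficient accurate learner. We first need a measure of accuracy that can be estimated without knowing whether such an assignment exists.

\subsection{A Benchmark}

For a key $K$, parse $F_K(u)$ as $(\sigma_u,b_u,\rho_u)$, where $b_u$ is a bit and $\sigma_u,\rho_u$ are coins for $\Com$. For $m\le2^\lambda$ define the circuit
\[\Tab_{K,m}(u)=\begin{cases}\big(\Com(1;\sigma_u),\ \Com(b_u;\rho_u)\big)&\text{if }u\in[m],\\ \bot&\text{otherwise.}\end{cases}\]
Its size is a fixed polynomial in $\lambda$, whatever the value of $m$. This is what lets one concept class defeat every polynomial sample size.

Given a learner $\A$ with $n$ rows, let $m$ be the least power of two that is at least $100n^2$. We will always have $n\le\lambda^c$ with $\lambda$ large, so $m\le2^\lambda$. The \emph{benchmark} is the following experiment.
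\begin{enumerate}
\item Sample $\crs\gets\Hide$, a key $K$, and $T\gets\iO(\Tab_{K,m})$. Prove \eqref{eq:header} using the coins of $\Hide$. This gives a header $H$.
\item Sample $n+1$ labelled examples independently, as follows. Choose $u\in[m]$ uniformly, let $L=\iO(\Open_{b_u};r)$ for fresh coins $r$, and let $\pi_1$ prove \eqref{eq:lock} using $(b_u,\rho_u,r)$. The example is $(H,u,\sigma_u,L,\pi_1)$ and its label is $b_u$.
\item Run $\A$ on the first $n$ to get $h$. Succeed if $h$ labels the last one, the \emph{test example}, correctly.
\end{enumerate}
The benchmark takes time $\mathrm{poly}(\lambda,|\A|)$. Let $\score_\varphi(\A)$ be its success probability.

\begin{lem}\label{lem:score}
If $\A$ is useful for $\CC_\varphi$, then $\score_\varphi(\A)\ge2/3$.
\end{lem}

\begin{proof}
Condition on the first step. The header is valid, and it has a token $\pi$ because $m\ge2$. The examples are then independent, identically distributed, and labelled by $f_{H,\pi}\in\CC_\varphi$.
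\end{proof}

\subsection{Lower Bounds via Tracing}

\begin{thm}[Lower bound]\label{thm:attack}
Under Assumption~\ref{ass:crypto}, for every constant $c$ the following holds for all large $\lambda$. Let $\varphi$ be a satisfiable formula of length $\lambda$, and let $\A$ be a learner with $n$ rows, size at most $\lambda^c$ and $\score_\varphi(\A)\ge3/5$. Then there are neighbouring databases $D,D'$ and a polynomial-size randomised test with
\[\PP(\text{the test accepts }\A(D))>\lambda^c\,\PP(\text{the test accepts }\A(D'))+\frac{1}{10n}.\]
In particular, $\A$ is not $(c\ln\lambda,\frac1{10n})$-aDP.
\end{thm}

For the rest of this section, fix $c$ and let $w$ be a satisfying assignment. All negligible bounds below hold uniformly over $\varphi$, $w$, $\A$ and any identities on which we condition, since a distinguisher could be given the worst choice for each $\lambda$ as advice. For the same reason, indistinguishability of obfuscations and NIWI proofs can be applied after fixing all other randomness in an experiment.

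The first lemma says that the table hides the label of an identity, and hides whether the identity has a credential at all.

\begin{lem}\label{lem:table}
Fix $u\in[m]$. Let $K$ be random and let $T\gets\iO(\Tab_{K,m})$.
\begin{enumerate}
\item $(T,K\{u\},\sigma_u,b_u)\approx(T,K\{u\},\sigma_u,b)$, where $b$ is an independent uniform bit.
\item $(T,K\{u\})\approx(T',K\{u\})$, where $T'$ is a random table that has no credential with identity $u$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $T[z,z']$ be an obfuscation of the circuit that outputs $(z,z')$ on input $u$, and computes $\Tab_{K,m}$ elsewhere using $K\{u\}$. For $(z,z')=\Tab_{K,m}(u)$ this circuit computes $\Tab_{K,m}$, so we may replace $T$ by $T[z,z']$. The key then appears only through $K\{u\}$ and $F_K(u)$, so we may replace $F_K(u)$ by a uniform triple $(\sigma,b,\rho)$. This shows
\begin{equation}\label{eq:puncture}
\big(T,\,K\{u\},\,F_K(u)\big)\approx\big(T[\Com(1;\sigma),\Com(b;\rho)],\,K\{u\},\,(\sigma,b,\rho)\big).
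\end{equation}
In the first claim $\rho$ is not revealed. After applying \eqref{eq:puncture}, we may therefore replace $\Com(b;\rho)$ by $\Com(b';\rho)$ for an independent uniform bit $b'$. Applying \eqref{eq:puncture} in reverse to the triple $(\sigma,b',\rho)$ proves the claim. In the second claim $\sigma$ is not revealed, so we may replace $\Com(1;\sigma)$ by $\Com(0;\sigma)$. No credential with identity $u$ then exists.
\end{proof}

We next describe the attacker's data. The \emph{trapdoor experiment} is the benchmark with two changes: every NIWI proof is made with the witness $w$, and the reference string comes from $(\crs,\xk)\gets\Bind$. Let $\Sigma=(H,K,\xk,w)$ be its state, let $D$ be its training database, with identities $u_1,\dots,u_n$, and let $h=\A(D)$.

The key $\xk$ lets us build locks that only some tokens open. For $u\in[m]$, a bit $b$ and $t\in\{0,\dots,m\}$, let $\Trace_{u,b,t}$ be the following circuit.
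\begin{quote}
If the input is not a token, output $\bot$. Otherwise use $\xk$ to extract two credentials with different identities, and let $v$ be the first of these identities that differs from $u$. Output $b$ if $v\le t$, and $\bot$ otherwise.
\end{quote}
Since $v\ge1$, we take $\Trace_{u,b,0}$ to be one fixed circuit that always outputs $\bot$. Since $v\ne u$, we take $\Trace_{u,b,u}$ to be the same circuit as $\Trace_{u,b,u-1}$. Let $X_{u,b,t}$ be the random example $(H,u,\sigma_u,\iO(\Trace_{u,b,t}),\pi_1)$, with $\pi_1$ made using $w$. Given $\Sigma$ and $h$, define
\[a_{u,t}=\PP\big(h(X_{u,1,t})=1\big)-\PP\big(h(X_{u,0,t})=1\big).\]
Our conventions give $a_{u,0}=0$ and $a_{u,u}=a_{u,u-1}$.

\begin{lem}\label{lem:gap}
Suppose $\score_\varphi(\A)\ge3/5$ and $\lambda$ is large. With probability at least $0.12$ over $\Sigma$ and $h$, there are $u\neq t$ in $[m]$ with $a_{u,t}-a_{u,t-1}\ge\eta$, where $\eta=\frac{1}{20m}$.
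\end{lem}

\begin{proof}
We change the benchmark in four steps and track its success probability.
\begin{enumerate}
\item Make all $n+2$ NIWI proofs with the witness $w$. By witness indistinguishability, the change is negligible.
\item Generate $\crs$ with $\Bind$. The coins of $\Hide$ are no longer used, so the change is negligible. This is now the trapdoor experiment.
\item Let $u$ be the identity of the test example. Use a fresh uniform bit $b$ in place of $b_u$, both in the lock of the test example and as its label. Condition on all the identities. If $u\notin\{u_1,\dots,u_n\}$, the experiment can be run from $(T,K\{u\},\sigma_u,b_u)$, so the change is negligible by the first part of Lemma~\ref{lem:table}. The other case has probability at most $n/m\le0.01$.
\item Make the lock of the test example from $\Trace_{u,b,m}$ in place of $\Open_b$. Every token yields two credentials for $T$, and their identities lie in $[m]$. The two circuits therefore compute the same function, and the change is negligible.
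\end{enumerate}
The test example is now $X_{u,b,m}$ for uniform $u$ and $b$. Hence
\[\frac12+\frac12\,\EE\Big[\frac1m\sum_{u=1}^m a_{u,m}\Big]\ge0.59-\negl,\]
and the expectation is at least $0.17$ for large $\lambda$. Since $a_{u,m}\le1$, with probability at least $0.12$ some $u$ has $a_{u,m}\ge0.05$. The $m$ differences $a_{u,t}-a_{u,t-1}$ sum to $a_{u,m}$, and the one with $t=u$ is zero. One of the others is at least $\eta$.
\end{proof}

This suggests a test. To decide whether a hypothesis $h$ \emph{accuses} an identity $t\in[m]$, compute for each $u\in[m]\setminus\{t\}$ the average of $R=32\lambda/\eta^2$ independent copies of
\begin{equation}\label{eq:stat}
h(X_{u,1,t})-h(X_{u,0,t})-h(X_{u,1,t-1})+h(X_{u,0,t-1}),
\end{equation}
and accuse $t$ if one of these averages is at least $\eta/2$. Given $\Sigma$, this takes polynomial time. The variable \eqref{eq:stat} lies in $[-2,2]$. By Hoeffding's inequality, an average deviates from its mean by $\eta/2$ in a given direction with probability at most $e^{-R\eta^2/32}=e^{-\lambda}$.

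Let $D^{(i)}$ be $D$ with row $i$ replaced by the all-zero row, and let $D^{(0)}=D$.

\begin{lem}\label{lem:innocent}
For all $i\in\{0,\dots,n\}$ and $t\in[m]$,
\[\PP\big(t\notin\{u_j\;|\;j\ne i\}\ \text{ and }\ \A(D^{(i)})\text{ accuses }t\big)\le\negl.\]
\end{lem}

\begin{proof}
Condition on identities $u_j\ne t$ for $j\ne i$. Neither $D^{(i)}$ nor the test for $t$ uses an example with identity $t$. The whole experiment can therefore be run from $(T,K\{t\})$. By the second part of Lemma~\ref{lem:table}, we may replace $T$ throughout by a table $T'$ that has no credential with identity $t$.

Extraction now never returns the identity $t$. So $\Trace_{u,b,t}$ and $\Trace_{u,b,t-1}$ compute the same function for all $u$ and $b$. The test uses $2R(m-1)$ obfuscations of circuits of the first kind. Replace them one at a time by obfuscations of the corresponding circuits of the second kind. The NIWI proofs are made with $w$ and do not need the coins of the obfuscator, so each replacement has negligible effect. After this, \eqref{eq:stat} has mean zero given the state and the hypothesis. Thus $t$ is accused with probability at most $me^{-\lambda}$.
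\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
By Lemma~\ref{lem:gap}, $\A(D)$ accuses some identity with probability at least $0.12-e^{-\lambda}$. By Lemma~\ref{lem:innocent} with $i=0$ and a union bound over $t$, it accuses an identity outside $\{u_1,\dots,u_n\}$ with negligible probability. The event $U$ that $u_1,\dots,u_n$ are distinct fails with probability at most $\binom n2/m\le0.005$. Hence, for large $\lambda$, there is an $i\in[n]$ with
\[\PP\big(U\text{ and }\A(D)\text{ accuses }u_i\big)\ge\frac{0.11}{n}.\]
On the event $U$, the identity $u_i$ is not among the other $u_j$. Lemma~\ref{lem:innocent} and a union bound over $t$ give
\[\PP\big(U\text{ and }\A(D^{(i)})\text{ accuses }u_i\big)\le\negl.\]
For fixed $\Sigma$ and $D$, let $p$ and $p'$ be the probabilities that $\A(D)$ and $\A(D^{(i)})$ accuse $u_i$. Since $n\le\lambda^c$, for large $\lambda$ we have
\[\EE\big[\mathbf{1}_U\,(p-\lambda^cp')\big]\ge\frac{0.11}{n}-\negl>\frac{1}{10n}.\]
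So some choice of $\Sigma$ and $D$ has $p>\lambda^cp'+\frac1{10n}$. Take $D'=D^{(i)}$, and take the test for $u_i$ with $\Sigma$ built in.
\end{proof}

\section{Unverifiability}\label{sec:unverifiable}

\subsection{Certified Learners as Refutations}

By the last two sections, an efficient private learner for $\CC_\varphi$ exists exactly when $\varphi$ is unsatisfiable. Algorithm~\ref{alg:refute} turns this into a way of checking unsatisfiability. It needs no proof that the learner is accurate, because it measures accuracy for itself.

\begin{algorithm}[t]
\caption{Unsatisfiability Checker}
\label{alg:refute}
\begin{algorithmic}
\STATE {\bfseries Input:} A formula $\varphi$ of length $\lambda$ and a message $(\A,S)$. The verifier $V$ and constant $c$ are fixed.
\STATE REJECT unless $\A$ is a learner with the row length of $\CC_\varphi$, and $|\A|,|S|\le\lambda^c$.
\STATE Run $V(\A,S)$ $100$ times. REJECT unless more than half of the runs accept.
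\STATE Run the benchmark on $\A$ $2000$ times. REJECT unless at least $19/30$ of the runs succeed.
\STATE {\bfseries Output:} ACCEPT
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:refute}
Under Assumption~\ref{ass:crypto}, let $V$ be sound, let $c$ be a constant and let $\lambda$ be large.
\begin{enumerate}
\item (Completeness) If $\A$ is useful for $\CC_\varphi$, $S$ certifies $\A$, and $|\A|,|S|\le\lambda^c$, then Algorithm~\ref{alg:refute} ACCEPTS with probability at least $2/3$.
\item (Soundness) If $\varphi$ is satisfiable, then Algorithm~\ref{alg:refute} REJECTS every message with probability at least $2/3$.
\end{enumerate}
\end{lem}

\begin{proof}
For completeness, $\score_\varphi(\A)\ge20/30$ by Lemma~\ref{lem:score}. By Hoeffding's inequality, each of the two randomised checks fails with probability at most $0.02$.

For soundness, suppose that the first check passes. Then $\lambda\le|\A|\le\lambda^c$ and $|S|\le|\A|^c$. If $\score_\varphi(\A)<18/30$, the last check rejects with probability at least $0.98$. Otherwise $\A$ is not weakly private, by Theorem~\ref{thm:attack}. Since $V$ is sound, the second check then rejects with probability at least $0.98$.
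\end{proof}

This proof uses soundness only for circuits that are broken by the polynomial-size test of Theorem~\ref{thm:attack}. It therefore applies equally to verifiers that only vouch for privacy against polynomial-size attackers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sound verifier $V$ and an integer $c$. Call an unsatisfiable formula $\varphi$ of length $\lambda$ \emph{hard for $(V,c)$} if no useful learner for $\CC_\varphi$ of size at most $\lambda^c$ is certified by a string of length at most $\lambda^c$. Suppose only finitely many formulas were hard. By Lemma~\ref{lem:refute}, Algorithm~\ref{alg:refute}, with finitely many answers built in, would place unsatisfiability in $\MA$. This contradicts $\coNP\not\subseteq\MA$, so there are hard formulas of unbounded length.

There are countably many pairs $(V,c)$. List them so that each appears infinitely often, and for each entry choose a hard formula longer than all those chosen before. For every remaining length choose any unsatisfiable formula, padded as needed. Let $\CC_\lambda$ be the class of the chosen formula of length $\lambda$. The first claim is Theorem~\ref{thm:upper}, and the second holds by construction.
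\end{proof}

\subsection{Necessity of the Complexity Assumption}

If $\coNP\subseteq\MA$, then every private circuit can be certified as it stands, with a small loss in the parameters. The next proposition uses no cryptography.

\begin{prop}\label{prop:converse}
Suppose $\coNP\subseteq\MA$ and fix $\epsilon\in(0,1]$. There is a verifier that, given also a rational $\delta\ge0$, certifies every $(\epsilon,\delta)$-aDP circuit with a string of polynomial length. It REJECTS every circuit that is not $(2\epsilon,2\delta)$-aDP with probability at least $2/3$, whatever the side information.
\end{prop}

With $\epsilon=1/2$ and $\delta=0$, this verifier is sound and certifies every $\frac12$-pDP learner. So, under Assumption~\ref{ass:crypto}, the conclusion of Theorem~\ref{thm:main} holds \emph{if and only if} $\coNP\not\subseteq\MA$.

\begin{proof}
By \citet{BHZ87}, the hypothesis implies $\PH=\Sigma_2^p$. Also $\Sigma_2^p=\exists\cdot\coNP\subseteq\exists\cdot\MA=\MA$. It therefore suffices to find a language in $\PH$ that separates the two kinds of circuit.

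We use the approximate counting theorem of \citet{Sto85}. For any constant $\tau>1$, if $N$ is the number of polynomial-length witnesses of a predicate in $\PH$, then an integer in $[N,\tau N]$ can be computed in deterministic polynomial time with an oracle in $\PH$. Take $\tau=e^{\epsilon/4}$ and a rational $\theta\in[e^{5\epsilon/4},e^{3\epsilon/2}]$.

Suppose $\A$ uses $r$ random bits. Let $N_D(y)$ be the number of coin strings on which $\A(D)=y$, let $\tilde N_D(y)$ be its approximation, and set
\[G(D,D')=\sum_y\max\{0,\tilde N_D(y)-\theta\tilde N_{D'}(y)\}.\]
For every $y$ we have
\[N_D(y)-e^{2\epsilon}N_{D'}(y)\le\tilde N_D(y)-\theta\tilde N_{D'}(y)\le\tau\big(N_D(y)-e^\epsilon N_{D'}(y)\big).\]
If $\A$ is $(\epsilon,\delta)$-aDP, then $G\le\tau\delta2^r$ for all neighbours. If $\A$ is not $(2\epsilon,2\delta)$-aDP, then $G>2\delta2^r$ for some neighbours. After clearing the denominator of $\theta$, the quantity $G$ counts the witnesses of a predicate in $\PH$, so we can compute $\tilde G\in[G,\tau G]$ in the same way. Since $\tau^2<2$, the condition that $\tilde G(D,D')\le2\delta2^r$ for all neighbouring $D,D'$ defines the required language.
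\end{proof}

\subsection{Compilers}

A data holder might try to avoid verification by rewriting each submitted program so that it is private, in a way that does little harm to programs that were private already. This is impossible under the cryptographic assumptions alone, even if the rewritten program may use polynomially more data.

Let $\mathsf{G}:\{0,1\}^s\to\{0,1\}^{2s}$ be a pseudorandom generator, which exists under Assumption~\ref{ass:crypto}. For $z\in\{0,1\}^{2s}$, let $\varphi_z$ be a formula, of a fixed polynomial length $\lambda\ge s$, that is satisfiable exactly when $z$ is in the range of $\mathsf{G}$. Let $\A_z$ be the circuit built from $\varphi_z$ by the pDP construction of Theorem~\ref{thm:upper}, with $\epsilon=1/2$ and $\alpha=\beta=1/8$.

\begin{thm}[No compiler]\label{thm:compiler}
Under Assumption~\ref{ass:crypto}, let $z$ be uniform. With probability at least $1-2^{-s}$, the learner $\A_z$ is $\frac12$-pDP and useful for $\CC_{\varphi_z}$. However, if $\mathsf{Comp}$ is a randomised polynomial-time map on circuits whose output is always weakly private, then $\mathsf{Comp}(\A_z)$ is useful for $\CC_{\varphi_z}$ with only negligible probability.
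\end{thm}

\begin{proof}
The formula $\varphi_z$ is satisfiable with probability at most $2^{-s}$, which gives the first claim. For the second, consider the following distinguisher. Given $z$, compute $\mathsf{Comp}(\A_z)$ and reject if it has the wrong row length. Run the benchmark on it $s$ times, and accept if at least $19/30$ of the runs succeed.

If $z$ is in the range of $\mathsf{G}$, the score is below $3/5$ by Theorem~\ref{thm:attack}, and the distinguisher accepts with probability $e^{-\Omega(s)}$. By pseudorandomness, it accepts a uniform $z$ with negligible probability. By Lemma~\ref{lem:score}, it accepts with probability $1-e^{-\Omega(s)}$ whenever the compiled learner is useful.
\end{proof}

\section{Counting Queries and Replicability}\label{sec:other}

A \emph{counting query} is a predicate on rows, and its answer is the fraction of rows that satisfy it. A \emph{sanitiser} for a family of queries is an algorithm that outputs a circuit mapping each query to an estimate of its answer. We call a sanitiser \emph{useful} if, on every database, with probability at least $3/4$ all of its estimates are within $1/3$.

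\begin{thm}[Counting queries]\label{thm:queries}
Suppose that Assumption~\ref{ass:crypto} holds and $\coNP\not\subseteq\MA$. There are families $\mathcal{Q}_\lambda$ of efficiently computable counting queries, each family specified by a $\lambda$-bit string and with rows and queries of $\mathrm{poly}(\lambda)$ bits, with the following properties.
\begin{enumerate}
\item For all $n$ and all $\beta,\epsilon,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-aDP sanitiser for $\mathcal{Q}_\lambda$ of size $\mathrm{poly}(\lambda,n,1/\epsilon,\log\frac1{\beta\delta})$. On every database, with probability at least $1-\beta$, its maximum error is $O(\frac{1}{\epsilon n}\log\frac{2n}{\beta\delta})$.
\item For every sound verifier and every constant $c$, there are infinitely many $\lambda$ for which no useful sanitiser for $\mathcal{Q}_\lambda$ of size at most $\lambda^c$ is certified by a string of length at most $\lambda^c$.
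\end{enumerate}
\end{thm}

Each counting query has sensitivity at most $1/n$ by its form. The obstacle to verification here is therefore not the difficulty of bounding sensitivity.

\begin{proof}
Fix a formula $\varphi$. A row $y$ is \emph{valid} if it consists of a valid header $H$ and two credentials for its table with different identities. For such a row, let $\pi_y$ be the token made by $\Prove$ with all-zero coins. There is one query for each example $x$. It takes the value $f_{H,\pi_y}(x)$ on a valid row $y$ with header $H$, and $0$ on an invalid row.

Suppose $\varphi$ is unsatisfiable. By Lemma~\ref{lem:structure}, the function $f_{H,\pi}$ does not depend on $\pi$. So the answer to a query $x$ with header $H$ is $f_{H,\pi}(x)$ times the fraction of rows that are valid with header $H$, and it is $0$ if there are no such rows. Replace each valid row by its header and each invalid row by $\bot$, and run the stable histogram. For each listed header, make a fresh token from a valid row with that header. Answer queries from these tokens and the estimated counts, answering $0$ when the header is not listed. The error is at most $\Delta/n$ with probability at least $1-\beta$. By Lemma~\ref{lem:structure}, the joint distribution of the tokens depends only on the list, so the sanitiser is $(\epsilon,\delta)$-aDP.

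For the lower bound, turn a sanitiser $\B$ with $n'$ rows into a learner $\A$ with $n=2n'$ rows. The learner groups its examples into pairs, forms a row from the first header and the two credentials of each pair, and runs $\B$. Its hypothesis predicts $1$ when the estimate for the query $x$ exceeds $1/2$. The size of $\A$ is polynomial in $|\B|$. If $\B$ is weakly private, then $\A$ is $(\ln|\B|,\frac1{10n})$-aDP.

In the benchmark, the training identities are distinct with probability at least $0.995$. In that case every row is valid, and the true answer to the test example is its label. So a useful $\B$ gives $\score_\varphi(\A)\ge\frac34\cdot0.995\ge\frac23$. Lemma~\ref{lem:refute} therefore holds, with the same proof, for the checker that runs $V$ on $\B$ and the benchmark on $\A$. We choose the formulas as in the proof of Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:main} also has consequences that do not mention verification, because it excludes every design method that comes with a generic proof of privacy. We give one example. A learner is \emph{$\rho$-replicable} \citep{ILPS22} if, for every target and distribution, two runs with the same coins on independent samples give the same output with probability at least $1-\rho$.

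\begin{cor}
Suppose that Assumption~\ref{ass:crypto} holds and $\coNP\not\subseteq\MA$. The classes $\CC_\lambda$ of Theorem~\ref{thm:main} have polynomial-size pDP learners, but have no family of polynomial-size $0.01$-replicable $(0.1,0.01)$-learners.
\end{cor}

\begin{proof}
We use the conversion from replicability to privacy of \citet{GKM21} and \citet{BGH23}. For any circuit $\B$ with $n_0$ rows, let $W(\B)$ run $\B$ with shared coins on $k=\lceil C_1\ln(2n_0)\rceil$ disjoint blocks. It applies the stable histogram to the outputs, with $\epsilon=1/2$, $\beta=0.01$ and $\delta=\frac{1}{20kn_0}$, and returns the listed output with the largest estimate. For a large constant $C_1$ we have $\Delta\le k/10$. The circuit $W(\B)$ is weakly private for every $\B$, so the verifier that accepts $(\A,S)$ exactly when $\A=W(S)$ is sound.

Let $\B$ be a $0.01$-replicable $(0.1,0.01)$-learner, and fix a target and a distribution. For coins $r$, let $h_r$ be the most likely output and $q_r$ its probability. Replicability gives $\EE[q_r]\ge0.99$, so $q_r\ge0.9$ with probability at least $0.9$. The probability that $q_r\ge0.9$ and $h_r$ has error above $0.1$ is at most $0.01/0.9$.

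When $q_r\ge0.9$, at least $0.8k$ blocks output $h_r$ except with probability $0.01$, provided $C_1$ is large. In that case $W(\B)$ returns $h_r$ except with a further probability $0.01$. The expected error of $W(\B)$ is thus at most $0.1+0.012+0.02+0.1<1/3$. So $W(\B)$ is useful and is certified by the description of $\B$. A polynomial-size family of such $\B$ would contradict Theorem~\ref{thm:main}.
\end{proof}

\end{document}
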